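# A short solution of the nearness problems for symmetric matrices with a prescribed leading block

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Dai described the real symmetric matrices $A$ that have a prescribed leading principal submatrix and minimize $\|X^TAX-B\|$ in the Frobenius norm, where $B$ is symmetric. They also gave an explicit formula for the unique minimizer nearest to a given symmetric matrix $\tilde A$ with the same leading submatrix. We give a shorter proof, with no assumption on ranks or on the consistency of $X^TAX=B$. In a suitable orthonormal basis of the range of $X$, the nearest minimizer is obtained by one entrywise division, and two orthogonality relations show that it solves both problems. We then recover the formulas of Yuan and Dai in their original coordinates.

*MSC:* 65F18; 15A24; 15A09

*Keywords:* Symmetric matrix; Submatrix constraint; Least squares; Best approximation; Principal angles

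## 1. Introduction

All matrices in this paper are real, and $\mathrm{SR}^{n\times n}$ is the space of symmetric matrices of order $n$. We write $A^T$, $A^+$ and $\operatorname{range}(A)$ for the transpose, Moore–Penrose inverse and column space of $A$, and $A*B$ for the entrywise product. The inner product is $(A,B)=\operatorname{trace}(B^TA)$, with norm $\|\cdot\|$. The leading principal submatrix of $A$ of order $r$ is $A([1,r])$. Blocks with no rows or columns are allowed.

The equation $X^TAX=B$ expresses the orthogonality of the modes of a vibrating structure [5]. The columns of $X$ are measured modes, and $A$ is a mass or stiffness matrix. In model updating one changes an analytical matrix $\tilde A$ as little as possible so that it fits the measurements [1,2]. If part of the model is trusted and the measurements are inexact, one arrives at the following problems of Yuan and Dai [9].

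**Problem I.** Let $X\in\mathbb R^{n\times p}$, $B\in\mathrm{SR}^{p\times p}$ and $A_0\in\mathrm{SR}^{r\times r}$, with $r\le n$. Call $A\in\mathrm{SR}^{n\times n}$ *admissible* if $A([1,r])=A_0$. Determine the set $S_E$ of admissible matrices that minimize $\|X^TAX-B\|$.

**Problem II.** For an admissible matrix $\tilde A$, determine the matrix $\hat A\in S_E$ nearest to $\tilde A$.

The main result of [9] is that $\hat A$ is unique and has an explicit expression. Uniqueness is a general property of projections, so the work lies in the expression. The proof in [9] parametrizes $S_E$ by two nested singular value decompositions (SVDs), expands the squared distance in the parameters, and differentiates. A third SVD splits the resulting equation into four block equations, one of which is a family of coupled scalar equations.

Related work also proceeds through block decompositions. Chang and Wang [4] used the generalized SVD to find symmetric solutions of a pair of congruence equations. According to their abstract, Guo and Zhou [6] treat the exact equation $X^TAX=B$ with a submatrix constraint, and its nearest solution, by the SVD and the quotient SVD. For symmetric least-squares solutions of a two-sided equation, Liao and Lei [8] combine the projection theorem with the generalized SVD and the canonical correlation decomposition. Li and Lim [7, Section 2.4] give a short closed form for least squares under a two-sided product constraint. It does not impose symmetry, and here it would require $\operatorname{rank}X=n$. We know of no earlier proof of the full result simpler than the one in [9].

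Our proof does not parametrize $S_E$ or partition the unknown matrix. We write down $\hat A$ and verify it, using only the spectral theorem and elementary properties of the Moore–Penrose inverse. All degenerate cases are covered by one observation: whenever a denominator in the formula vanishes, so does its numerator.

The ingredients are classical. The form of the correction is suggested by Lagrange multipliers, as in [1,2]. Reducing a least-squares problem to a consistent equation by projecting the right-hand side is the strategy of [8]. Our basis consists of principal vectors [3], and the entrywise division is the usual solution of a Stein equation with diagonal coefficients. The contribution is the short argument that results from combining them.

Sections 2 and 3 contain the complete solution of Problems I and II. Section 4 translates it into the formulas of [9, Theorems 1 and 2] and is not needed for anything else. Section 5 gives an algorithm and an example. No result of [9] is used.

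## 2. The solution of Problem I

Let $X_1$ consist of the first $r$ rows of $X$, and $X_2$ of the remaining rows. Put

$$
\Pi=\operatorname{diag}(I_r,0)\in\mathbb R^{n\times n},\qquad N=I_p-X_2^+X_2 ,
$$

so that $N$ is the orthogonal projector onto $\ker X_2$. Let

$$
\mathcal E=\{E\in\mathrm{SR}^{n\times n}:\Pi E\Pi=0\},\qquad 
\mathcal E_0=\{E\in\mathcal E: X^TEX=0\}.
$$

If $A$ is admissible, the set of all admissible matrices is $A+\mathcal E$. We first record the normal equation of Problem I.

**Lemma 1.** *An admissible matrix $A$ belongs to $S_E$ if and only if*

$$
X_2(X^TAX-B)X^T=0. \tag{1}
$$

*In that case $S_E=A+\mathcal E_0$.*

**Proof.** Put $\rho=X^TAX-B$. For $E\in\mathcal E$,

$$
\|X^T(A+E)X-B\|^2=\|\rho\|^2+2(X\rho X^T,E)+\|X^TEX\|^2 .
$$

Since $E$ may be scaled by any real number, $A$ is a minimizer exactly when the symmetric matrix $X\rho X^T$ is orthogonal to $\mathcal E$. This means that its last $n-r$ rows vanish, which is (1). The same identity then shows that $A+E$ is a minimizer exactly when $X^TEX=0$. $\square$

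We now construct a solution of (1). Let $k=\operatorname{rank}X$. The spectral theorem, applied to the quadratic form $u^T\Pi u$ on $\operatorname{range}(X)$, gives $T\in\mathbb R^{n\times k}$ with

$$
\operatorname{range}(T)=\operatorname{range}(X),\qquad T^TT=I_k,\qquad T^T\Pi T=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k). \tag{2}
$$

Put $Z=X^+T=[z_1,\dots,z_k]$. Then

$$
XZ=T,\qquad \operatorname{range}(Z)=\operatorname{range}(X^T),\qquad \lambda_i=\|X_1z_i\|^2=1-\|X_2z_i\|^2\in[0,1]. \tag{3}
$$

Define $\Psi=(\psi_{ij})\in\mathrm{SR}^{k\times k}$ by

$$
\psi_{ij}=\begin{cases}1/(1-\lambda_i\lambda_j),&\lambda_i\lambda_j<1,\\ 0,&\lambda_i\lambda_j=1.\end{cases} \tag{4}
$$

For any admissible $\tilde A$, set

$$
R=B-X^T\tilde AX,\qquad M=(m_{ij})=Z^T(R-NRN)Z, \tag{5}
$$

$$
\boxed{\ \hat A=\tilde A+Y-\Pi Y\Pi,\qquad Y=T(\Psi*M)T^T.\ } \tag{6}
$$

The correction $Y-\Pi Y\Pi$ is the symmetric matrix $Y$ with its leading block replaced by zero, so $\hat A$ is admissible.

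If $\lambda_i\lambda_j=1$, then $z_i,z_j\in\ker X_2$ by (3). Thus $N$ fixes both vectors, and $m_{ij}=0$. Hence $(1-\lambda_i\lambda_j)\psi_{ij}m_{ij}=m_{ij}$ for all $i,j$, and (2) gives

$$
T^T(\hat A-\tilde A)T=\Psi*M-\Lambda(\Psi*M)\Lambda=M. \tag{7}
$$

By $T=XZ$ and (5), this says that

$$
Z^T(X^T\hat AX-B+NRN)Z=0. \tag{8}
$$

The columns of $X_2^T$ and of $X^T$ lie in $\operatorname{range}(Z)$, so we may replace the outer factors in (8) by $X_2$ and $X^T$. Since $X_2N=0$, the result is (1) for $\hat A$. Lemma 1 now yields the following theorem.

**Theorem 1.** *Let $X\in\mathbb R^{n\times p}$, $B\in\mathrm{SR}^{p\times p}$ and $A_0\in\mathrm{SR}^{r\times r}$. For every admissible $\tilde A$, the matrix $\hat A$ in (6) solves Problem I, and $S_E=\hat A+\mathcal E_0$.*

**Corollary 1.** *The equation $X^TAX=B$ has an admissible solution if and only if*

$$
BX^+X=B,\qquad N(B-X_1^TA_0X_1)N=0 .
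$$

*Its admissible solutions then form the set $\hat A+\mathcal E_0$.*

**Proof.** Every admissible $A$ satisfies $(X^TAX)X^+X=X^TAX$ and $NX^TAXN=NX_1^TA_0X_1N$. This proves necessity. Conversely, the second condition gives $NRN=0$, so $\rho=X^T\hat AX-B$ satisfies $Z^T\rho Z=0$ by (8). By the first condition, the symmetric matrix $\rho$ annihilates $\ker X=\operatorname{range}(Z)^\perp$. Hence $\rho=0$. $\square$

## 3. The solution of Problem II

For $E\in\mathcal E$, formula (6) gives

$$
(\hat A-\tilde A,E)=(Y,E)-(Y,\Pi E\Pi)=(\Psi*M,\,T^TET). \tag{9}
$$

If $E\in\mathcal E_0$, then $T^TET=Z^TX^TEXZ=0$, and therefore

$$
\|\hat A+E-\tilde A\|^2=\|\hat A-\tilde A\|^2+\|E\|^2 .
$$

Since $S_E=\hat A+\mathcal E_0$, the matrix $\hat A$ is strictly nearer to $\tilde A$ than every other element of $S_E$. Taking $E=\hat A-\tilde A$ in (9) and using (7) also gives the distance. This completes the proof of the main theorem.

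**Theorem 2.** *Let $X\in\mathbb R^{n\times p}$, $B\in\mathrm{SR}^{p\times p}$ and $A_0\in\mathrm{SR}^{r\times r}$, and let $\tilde A\in\mathrm{SR}^{n\times n}$ satisfy $\tilde A([1,r])=A_0$. Then Problem II has exactly one solution, the matrix $\hat A$ in (6). Moreover,*

$$
\|\hat A-\tilde A\|^2=\sum_{\lambda_i\lambda_j<1}\frac{m_{ij}^2}{1-\lambda_i\lambda_j}. \tag{10}
$$

In particular, $\hat A$ does not depend on the choice of $T$, and $\hat A=\tilde A$ whenever $\tilde A\in S_E$. So (6) is also an explicit general solution of Problem I: as $\tilde A$ runs through the admissible matrices, $\hat A$ runs through all of $S_E$.

## 4. The solutions in SVD coordinates

We now derive the particular expressions stated in [9]. Following that paper, take the SVDs

$$
X_2=P_1\Omega Q_1^T,\qquad X_1Q_2=U_1\Sigma V_1^T,\qquad S:=U_2^TK=G_1\Gamma W_1^T,
$$

where $K=X_1Q_1\Omega^{-1}$. The matrices $\Omega$, $\Sigma$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_f)$ are diagonal with positive diagonal entries. The matrix $P=[P_1,P_2]$ is orthogonal, and likewise $Q,U,V,G,W$. Write an admissible matrix as

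$$
A=\begin{bmatrix}A_0&F\\F^T&H\end{bmatrix},\qquad H_{ij}=P_i^THP_j ,
$$

and use tildes for the corresponding blocks of $\tilde A$. Put $B_0=B-X_1^TA_0X_1$ and

$$
F_0=U_1\Sigma^{-1}V_1^TQ_2^TB_0Q_1\Omega^{-1}P_1^T,\qquad
H_{110}=\Omega^{-1}Q_1^TB_0Q_1\Omega^{-1}-P_1^TF_0^TK-K^TF_0P_1,
$$

$$
C=U_2^T(\tilde F-F_0)P_1+S(H_{110}-\tilde H_{11}),\qquad C_{ab}=G_a^TCW_b,\qquad
\Phi=\Big[\frac1{1+\gamma_i^2+\gamma_j^2}\Big]_{i,j=1}^f .
$$

**Corollary 2** (Yuan and Dai [9, Theorems 1 and 2]).

(a) *An admissible matrix $A$ belongs to $S_E$ if and only if, for some matrices $L$ and $J$,*

$$
F=F_0+U_2L+JP_2^T,\qquad H_{11}=H_{110}-S^TLP_1-P_1^TL^TS. \tag{11}
$$

*The matrices $L$, $J$, $H_{12}$ and $H_{22}=H_{22}^T$ are unrestricted.*

(b) *The solution of Problem II has $H_{12}=\tilde H_{12}$, $H_{22}=\tilde H_{22}$, $H_{11}$ as in (11), and*

$$
F=F_0P_1P_1^T+\tilde FP_2P_2^T+U_2LP_1P_1^T,
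$$

*where*

$$
LP_1=G\begin{bmatrix}\Phi*(C_{11}+C_{11}\Gamma^2-\Gamma C_{11}^T\Gamma)&(I_f+\Gamma^2)^{-1}C_{12}\\ C_{21}&C_{22}\end{bmatrix}W^T. \tag{12}
$$

**Proof.** (a) We have $\operatorname{range}(X_2^T)=\operatorname{range}(Q_1)$. Also $\operatorname{range}(X^T)=\operatorname{range}([Q_2V_1,Q_1])$, because $\ker X=\operatorname{range}(Q_2V_2)$. Since

$$
X\,[\,Q_2V_1\Sigma^{-1},\ Q_1\Omega^{-1}]=\begin{bmatrix}U_1&K\\0&P_1\end{bmatrix},
$$

equation (1) reads

$$
U_1^T(F-F_0)P_1=0,\qquad H_{11}+P_1^TF^TK+K^TFP_1=\Omega^{-1}Q_1^TB_0Q_1\Omega^{-1}.
$$

The first equation holds exactly when $F$ has the form in (11). For necessity, take $L=U_2^T(F-F_0)$ and $J=U_1U_1^T(F-F_0)P_2$. The second equation is then the formula for $H_{11}$.

(b) In (6) we have $Y=X\Theta X^T$ with $\Theta=Z(\Psi*M)Z^T$. So the blocks of $\hat A$ satisfy $F-\tilde F=X_1\Theta X_2^T$ and $H-\tilde H=X_2\Theta X_2^T$. From $X_2^TP_2=0$ we get $FP_2=\tilde FP_2$ and $HP_2=\tilde HP_2$. Together with (a), this proves everything except (12).

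Next, $U_2^TX_1=U_2^TX_1Q_1Q_1^T=SP_1^TX_2$, so

$$
U_2^T(F-\tilde F)P_1=S(H_{11}-\tilde H_{11}).
$$

By (11), this means $LP_1=C-S\Delta$, where $\Delta=S^TLP_1+P_1^TL^TS$. Substituting the first of these relations into the second gives

$$
\Delta+S^TS\Delta+\Delta S^TS=S^TC+C^TS .
$$

Write $G^TCW=(g_{ij})$. Set $\gamma_i=0$ for $i>f$, and read entries outside a matrix as zero. Then $(W^T\Delta W)_{ij}=(\gamma_ig_{ij}+\gamma_jg_{ji})/(1+\gamma_i^2+\gamma_j^2)$, and hence

$$
(G^TLP_1W)_{ij}=g_{ij}-\gamma_i(W^T\Delta W)_{ij}
=\frac{(1+\gamma_j^2)g_{ij}-\gamma_i\gamma_jg_{ji}}{1+\gamma_i^2+\gamma_j^2}.
$$

This is (12), entry by entry. $\square$

## 5. A numerical example

Theorem 2 gives the following procedure. The simplification we claim concerns the proof and the formula, and we make no comparison of cost or numerical stability with the algorithm of [9].

**Algorithm 1.**

1. From $X$, $B$ and $\tilde A$, form $N=I_p-X_2^+X_2$ and $R=B-X^T\tilde AX$.
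2. Let the columns of $T_0$ be an orthonormal basis of $\operatorname{range}(X)$, and diagonalize $T_0^T\Pi T_0=O\Lambda O^T$ with $O$ orthogonal.
3. Put $T=T_0O$ and $Z=X^+T$, and form $\Psi$ and $M$ by (4) and (5).
4. Replace the leading $r\times r$ block of $T(\Psi*M)T^T$ by zero, and add the result to $\tilde A$.

**Example 1.** The following data give an inconsistent equation and a vanishing denominator. Let $r=2$, $A_0=I_2$, $\tilde A=I_3$ and

$$
X=\begin{bmatrix}1&1\\0&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}2&2\\2&8\end{bmatrix}.
$$

Then $N=\operatorname{diag}(1,0)$. With $e_i$ the coordinate vectors, we may take $T=[e_1,(e_2+e_3)/\sqrt2]$, for which $\Lambda=\operatorname{diag}(1,\tfrac12)$. This gives

$$
Z=\begin{bmatrix}1&-1/\sqrt2\\0&1/\sqrt2\end{bmatrix},\quad
R=\begin{bmatrix}1&1\\1&5\end{bmatrix},\quad
M=\begin{bmatrix}0&1/\sqrt2\\1/\sqrt2&3/2\end{bmatrix},\quad
\Psi=\begin{bmatrix}0&2\\2&4/3\end{bmatrix},
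$$

and so

$$
Y=\begin{bmatrix}0&1&1\\1&1&1\\1&1&1\end{bmatrix},\qquad
\hat A=\begin{bmatrix}1&0&1\\0&1&1\\1&1&2\end{bmatrix}.
$$

The residual is $X^T\hat AX-B=\operatorname{diag}(-1,0)$. Its norm cannot be reduced, since the $(1,1)$ entry of $X^TAX$ equals $1$ for every admissible $A$. Finally, $\|\hat A-\tilde A\|^2=5$, in agreement with (10).
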